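# Total variation minimization for manifold-valued images is tractable exactly on Cartan–Hadamard manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the complete Riemannian manifolds on which the total variation functional with an $\ell^p$ data term can be minimized efficiently. On a Cartan–Hadamard manifold, the cyclic proximal point algorithm needs a number of steps polynomial in the inverse accuracy. We show that on every other complete manifold, and for every $p\ge1$, it is NP-hard to approximate the minimum for an $N$-pixel image within an additive error $N^{1-\delta}$. This holds for images with values in a fixed finite set. For the $\ell^1$ data term, the values may lie arbitrarily close to any point at which some sectional curvature is positive. For the $\ell^2$ data term on the two-sphere, the rotation group and the cylinder, the problem is NP-hard for every fixed regularization parameter.

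## 1. Introduction

The pixels of phase images, direction fields, rotation fields and diffusion tensor images lie in a Riemannian manifold $M$. A standard way to denoise such an image $f$, modeled on the method of Rudin, Osher and Fatemi [13], is to minimize the $\ell^p$-TV functional

$$
J(x)=\frac1p\sum_{z\in\Omega}d(x_z,f_z)^p+\alpha\,\mathrm{TV}(x),\qquad \mathrm{TV}(x)=\sum_{z\sim z'}d(x_z,x_{z'}). \tag{1}
$$

Here $\Omega$ is a rectangle of $N$ pixels, $d$ is the Riemannian distance, and the second sum runs over the horizontal and vertical edges of the pixel grid.

Weinmann, Demaret and Storath [18] gave proximal point algorithms for (1) that can be run on general manifolds. They proved convergence to a global minimizer when $M$ is a *Cartan–Hadamard manifold*, that is, complete, simply connected and of nonpositive sectional curvature. They left open the other manifolds, including four of the five data spaces in their experiments. On these spaces $J$ is not convex. That alone does not make the problem hard, since a reparametrization or a relaxation might restore convexity.

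We show that, unless P = NP, no method extends efficient global minimization to even one further complete manifold.

### 1.1. Earlier work on the complexity of TV minimization

For real-valued images, (1) can be minimized in polynomial time by minimum cuts [8]. For manifold-valued images, convex relaxations by functional lifting were developed in [12, 17]. They have no general guarantee of exactness.

The closest earlier result concerns the circle. Cremers and Strekalovskiy [5] showed, in a framework with general data terms, that discretized total cyclic variation is at least as hard as the Potts model and hence NP-hard. Univariate circle-valued $\ell^1$-TV problems can be solved exactly and efficiently [14]. We know of no earlier hardness result for (1) that is caused by curvature or that applies to data in a small ball.

Complete classifications are known for finite label sets and arbitrary interaction graphs. Karzanov [10] and Hirai [7] proved that the minimum 0-extension problem, a discrete relative of $\ell^1$-TV, is tractable on orientable modular graphs and NP-hard on all other graphs. Connections with nonpositive curvature are studied in [4]. Thapper and Živný [16] classified all finite-valued constraint problems.

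These theorems do not decide the complexity of (1), because restricting the unknowns to a finite set changes the problem. For instance, the vertices of an equilateral triangle in $\mathbb R^2$ give a hard labeling problem, although (1) is convex on $\mathbb R^2$. From this literature we take the general plan of encoding a graph problem by two-state variables with a repulsive coupling.

### 1.2. A dichotomy for manifold-valued data

Our main result, Theorem 1, says that approximate minimization of (1) is NP-hard on every complete manifold that is not Cartan–Hadamard. No symmetry, compactness or curvature bound is assumed. The result concerns (1) itself, on the full pixel grid, with uniform weights and unconstrained unknowns.

The proof has three parts. First, we build a small group of pixels, called a *switch*, whose minimal energy has a concave kink as a function of one neighboring pixel. A cut locus provides such a kink directly. If there is no cut locus, we obtain the kink from two initially parallel geodesics that approach each other.

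Second, we magnify a neighborhood of the kink, where the geometry is nearly Euclidean. The kink produces two-state variables, and reflection in two perpendicular mirrors produces a repulsive coupling.

Third, we realize this network on the pixel grid, using the data term to cancel the unwanted grid edges.

### 1.3. Applications

The theorem classifies all data spaces in [18]. Diffusion tensors are tractable, whereas $S^1$, $\mathbb R^2\times S^1$, $S^2$ and $SO(3)$ are hard. On $S^2$ and $SO(3)$, the familiar assumption that the data lie in a small ball does not help for the $\ell^1$ data term.

### 1.4. Organization of the article

Section 2 states the results and treats Cartan–Hadamard manifolds. Section 3 develops the building blocks, which Section 4 assembles into the hardness proofs. Section 5 discusses concrete manifolds.

## 2. The complexity of TV minimization for manifold-valued data

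Throughout, $M$ is a smooth, complete, connected Riemannian manifold without boundary, and $p\ge1$ is fixed.

### 2.1. The main results

For a finite set $A\subset M$ and $0<\delta<1$, consider the following problem.

> $\mathrm{TV}(A,\delta)$: Given $f\in A^\Omega$ and a rational number $0<\alpha\le N^\delta$, return a rational number within $N^{1-\delta}$ of $\min_{x\in M^\Omega}J(x)$.

The image is a table of indices into $A$, so we need no assumption on how $M$ is presented. NP-hardness refers to polynomial-time Turing reductions.

**Theorem 1.**

(i) *Let $M$ be a Cartan–Hadamard manifold, let $\Delta>0$ bound the diameter of the data, and put $L=\max(\alpha,\Delta^{p-1})$. The cyclic proximal point algorithm with a suitable constant step size finds $x$ with $J(x)\le\min J+\varepsilon N$ within $\lceil30L^2\Delta^2/\varepsilon^2\rceil$ cycles. Each cycle uses $O(N)$ distance evaluations and proximal steps along geodesics.*

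(ii) *If $M$ is not a Cartan–Hadamard manifold, there is a finite set $A\subset M$ such that $\mathrm{TV}(A,\delta)$ is NP-hard for every $0<\delta<1$.*

Part (i) is the standard quantitative form of the arguments in [2, 1, 18]. The new statement is part (ii). It has two refinements.

**Theorem 2.** *Let $p=1$, and suppose that some sectional curvature at $x_*\in M$ is positive. Then the set $A$ in Theorem 1(ii) can be chosen in any prescribed neighborhood of $x_*$.*

**Theorem 3.** *Let $p=2$ and $\dim M\ge2$, and suppose that some point of $M$ has a nonempty cut locus. For every fixed $\alpha>0$ and $0<\delta<1$, it is NP-hard to approximate $\min J$ within $N^{1-\delta}$. Here the data values are given by rational coordinates in three fixed normal charts.*

The hardness statements are proved in Section 4.

### 2.2. Cartan–Hadamard manifolds

*Proof of Theorem 1(i).* As in [18], write $J=g_1+\dots+g_5$, where $g_1$ is the data term and $g_2,\dots,g_5$ correspond to four matchings that partition the grid edges. Starting at $f$, apply their proximal mappings cyclically with parameter $t$.

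The iterates stay in the closed convex hull of the data, whose diameter is at most $\Delta$. Some minimizer $y$ also takes its values there, since projection onto the hull is nonexpansive. On such images each $g_i$ is $L\sqrt N$-Lipschitz for the product metric, and each proximal step has length at most $tL\sqrt N$.

Let $x^0,\dots,x^5$ be the iterates of one cycle. The $g_i$ are convex, so the proximal inequality [1, Lemma 3.2] gives

$$2t\big(g_i(x^i)-g_i(y)\big)\le d(x^{i-1},y)^2-d(x^i,y)^2 .$$

Since $g_i(x^i)\ge g_i(x^0)-itL^2N$, summation yields

$$2t\big(J(x^0)-J(y)\big)\le d(x^0,y)^2-d(x^5,y)^2+30t^2L^2N .$$

The best starting point among $T$ cycles therefore has error at most $N\Delta^2/(2tT)+15tL^2N$. Take $t=\varepsilon/(30L^2)$. ∎

## 3. Building blocks

From now on, constants may depend on $M$, $p$ and the fixed geometric choices made below, but not on the size of an instance.

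### 3.1. Mixtures of data terms

Put $F_q=d(\cdot,q)^p/p$. A *mixture of mass $\lambda$* over $A$ is a function $\sum_{q\in A}w_qF_q$ with $w_q\ge0$ and $\sum_q w_q=\lambda$. Oscillating data let us simulate functionals

$$
E(y)=\sum_z\varphi_z(y_z)+\mathrm{TV}(y) \tag{2}
$$

on a rectangle of $N_0$ pixels, where the $\varphi_z$ are mixtures of a common rational mass $\lambda>0$.

**Lemma 4.** *Given a solver for $\mathrm{TV}(A,\delta)$, one can compute $\min E$ within $\varepsilon$ in time polynomial in $N_0$, $1/\varepsilon$, and the numerator and denominator of $\lambda$. The weights need only be known to inverse polynomial accuracy.*

*Proof.* We may assume $\Delta=\operatorname{diam}A>0$. Put $H=N_0(2\Delta)^p/p$. A constant image shows that $\min E\le2^{-p}\lambda H$.

Replace each $F_q$ by $\tilde F_q=\min(F_q,H)$, obtaining $\tilde\varphi_z$ and $\tilde E$. If $F_q(y_z)>H$ for one $q\in A$, then $F_{q'}(y_z)\ge2^{-p}H$ for all $q'\in A$, and hence $\tilde E(y)\ge\min E$. It follows that $\min\tilde E=\min E$.

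The $\tilde F_q$ are bounded by $H$ and have Lipschitz constant $L_0=(pH)^{1-1/p}$. Changing each weight by at most $\eta$, while keeping the mass, thus changes $\min E$ by at most $|A|N_0H\eta$. So we may assume that all weights are multiples of $\lambda/m$, with $m$ polynomially bounded.

Let $K$ be a multiple of $m$ such that $\alpha=K/\lambda\ge mL_0$. Replace each pixel by a $K\times K$ block, and divide the rows of each block into windows of $m$ pixels. In each window let the datum $q$ occur $mw_q/\lambda$ times. This defines $f$. Images that are constant on blocks give $\min J\le\alpha K\min E$.

For the converse, let $x$ be arbitrary. If the window $V$ lies in a block with mixture $\varphi$, then

$$
\frac1\lambda\sum_{z\in V}\tilde\varphi(x_z)=\frac1m\sum_{z,z'\in V}\tilde F_{f_{z'}}(x_z)\le\sum_{z\in V}F_{f_z}(x_z)+mL_0\,\mathrm{TV}(x|_V).
$$

Writing $B(z)$ for the block of $z$, we obtain

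$$
J(x)\ge\Big(1-\frac{mL_0}{\alpha}\Big)\Big(\frac1\lambda\sum_z\tilde\varphi_{B(z)}(x_z)+\alpha\,\mathrm{TV}(x)\Big).
$$

Sample $x$ at the same uniformly random position in every block, and call the result $y$. The expected data term of $\tilde E(y)$ is $K^{-2}\sum_z\tilde\varphi_{B(z)}(x_z)$. By the triangle inequality along rows and columns, the expectation of $\mathrm{TV}(y)$ is at most $\mathrm{TV}(x)/K$. Hence

$$
\Big(1-\frac{mL_0}{\alpha}\Big)\min E\le\frac{\min J}{\alpha K}\le\min E. \tag{3}
$$

A polynomially large $K$ makes the error in (3) as small as required.

Finally, form an $s\times s$ array of copies of $f$ in which adjacent copies are mirror images. Its minimum is exactly $s^2\min J$: dropping the edges between copies gives one inequality, and reflecting a minimizer gives the other. It has $N=s^2K^2N_0$ pixels. For polynomially large $s$, we have $\alpha\le N^\delta$ and the remaining error $N^{1-\delta}/(s^2\alpha K)$ is as small as required. ∎

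If every mixture involves a single data point, the windows are single pixels and the proof gives $\min J=\alpha K\min E$ exactly. Compare the preservation of rectangular partitions by scalar anisotropic TV denoising [11].

### 3.2. Wells and cancellation of edges

The next lemma produces minima at variable positions from a fixed finite set of data values.

**Lemma 5.** *Let $\dim M\ge2$ and $g_0\in M$. Every neighborhood of $g_0$ contains a finite set over which there are mixtures $Q_g$ of mass one, for all $g$ near $g_0$, such that*

$$Q_g(x)-Q_g(g)\ge c\min\{d(x,g),d(x,g)^2\}\qquad(x\in M).$$

*For $x$ near $g_0$, the left side is at most $Cd(x,g)^2$. The constants $c,C>0$ do not depend on $g$.*

*Proof.* Take the points $\exp_{g_0}(\pm\rho e_i)$, where $(e_i)$ is an orthonormal basis and $\rho$ is small. Start with equal weights. By the triangle inequality and convexity of $t^p$, each opposite pair contributes a function that is minimal at $g_0$ and has all its minimizers on the segment joining the pair. These segments meet only at $g_0$.

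The Hessian of the $i$th pair at $g_0$ is positive semidefinite, and its kernel is contained in $\mathbb Re_i$. So $g_0$ is the unique global minimizer of the sum, and it is nondegenerate.

The gradients of the individual terms at $g_0$ are $\mp\rho^{p-1}e_i$. For $g$ near $g_0$, a small change of the weights therefore makes $g$ critical. The Hessian stays uniformly positive and bounded on a fixed ball, which gives both estimates there. Outside the ball, the lower bound follows from compactness and the at least linear growth of the $F_q$. ∎

Call two distinct points $g,g'$ *$R$-extendable* if there is a minimizing geodesic through $q,g,g',q'$, in this order, with $d(q,g)=d(g',q')=R>0$.

**Lemma 6.** *For such a pair, the function*

$$Z(x,y)=R^{1-p}F_q(x)+d(x,y)+R^{1-p}F_{q'}(y)-2R/p-d(g,g')$$

*is nonnegative on $M\times M$. Moreover, $Z(x,g')\le Cd(x,g)^2$ for $x$ near $g$.*

*Proof.* Convexity of $t^p$ gives

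$$R^{1-p}F_q(x)-R/p\ge d(x,q)-R. \tag{4}$$

The triangle inequality now shows $Z\ge d(q,q')-2R-d(g,g')=0$. Equality holds at $(g,g')$. The function $Z$ is smooth near that pair, because $g$ and $g'$ are interior points of a minimizing geodesic. This gives the quadratic bound. ∎

### 3.3. Switches

We use the following observation several times.

> **Path principle.** Suppose that consecutive vertices of a path carry the same unary cost and interact only through the distances along the path. Giving all of them the value of one with the smallest unary cost does not increase the energy.

This follows from the triangle inequality. It remains true if the edge at an end is replaced by any 1-Lipschitz cost.

A *switch* of length $\ell\ge0$ consists of mixtures $\varphi_1,\dots,\varphi_\ell$ and of points $b_0,b_1^\pm,\dots,b_\ell^\pm\in M$, called its *anchors*. Its value function is

$$
G(x)=\min_{y_1,\dots,y_\ell}\ \sum_{j=1}^{\ell}\big[\varphi_j(y_j)+d(y_j,b_j^+)+d(y_j,b_j^-)\big]+\sum_{j=0}^{\ell}d(y_j,y_{j+1}),
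$$

where $y_0=b_0$ and $y_{\ell+1}=x$. This is the minimal energy of a row of $\ell$ pixels with prescribed neighbors. The function $G$ is 1-Lipschitz.

**Proposition 7.** *Suppose that $\dim M\ge2$ and $M$ is not Cartan–Hadamard. There are $R>0$, a rational $\lambda\ge5R^{1-p}$, a switch whose mixtures have mass $\lambda$, and distinct points $a,o$, different from the anchors, with the following properties.*

(a) *For some unit vector $e\in T_aM$, some $\kappa\in(0,1]$ and some $t_0>0$, the function $G(\exp_a te)+\kappa|t|$ is nondecreasing on $[-t_0,0]$ and nonincreasing on $[0,t_0]$.*

(b) *The point $o$ forms an $R$-extendable pair with $a$ and with each anchor. If $\ell>0$, any two distinct points among $a$ and the anchors are also $R$-extendable.*

*If $M$ has a nonempty cut locus, one can take $\ell=0$. Under the assumptions of Theorem 2, one can instead take all points involved, including the data points of the mixtures and the endpoints of the extensions, arbitrarily close to $x_*$.*

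*Proof.* We first give a criterion for (a). Suppose that $G(x)=\min_v(\Psi(v)+d(v,x))$ and that the minimizers $v$ stay away from $a$ for $x$ near $a$. Then $G$ is semiconcave near $a$, since distance functions from points bounded away from $a$ are uniformly semiconcave there.

Suppose also that two minimizing geodesics lead from $a$ to minimizers for $x=a$, with different initial directions $u_+$ and $u_-$. Put $e=(u_+-u_-)/|u_+-u_-|$ and $2\kappa=\langle u_+,e\rangle=-\langle u_-,e\rangle$. The first variation formula gives

$$G(\exp_ate)\le G(a)-2\kappa|t|+o(|t|).$$

By semiconcavity, the slope is at most $-\kappa$ for small $t>0$ and at least $\kappa$ for small $t<0$. This is (a).

*Case 1: some cut locus is nonempty.* By Bishop's theorem [3], the points joined to a given point by at least two minimizing geodesics are dense in its cut locus. So some points $a,b_0$ are joined by two minimizing geodesics. Take $\ell=0$ and $G=d(\cdot,b_0)$. The criterion applies.

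Choose $o\ne a,b_0$ outside the cut loci of $a$ and $b_0$, which are null sets. Then (b) holds for small $R$.

*Case 2: some sectional curvature at $x_*$ is positive, and either $p=1$ or all cut loci are empty.* A manifold without cut points is simply connected, so the two cases cover the proposition.

Work in a small strongly convex ball around $x_*$. Let the orthonormal vectors $v_0,w_0$ span a plane of positive curvature. Put $c(s)=\exp_{x_*}(sv_0)$, and let $w(s)$ be the parallel transport of $w_0$ along $c$. For small $\omega>0$ define

$$\gamma(t)=\exp_{x_*}(tw_0),\qquad\sigma(t)=\exp_{c(\omega)}(tw(\omega)).$$

By the second variation formula, the curve $s\mapsto\exp_{c(s)}(tw(s))$, $0\le s\le\omega$, has length

$$\omega-\frac{t^2}{2}\int_0^\omega\sec\big(c'(s),w(s)\big)\,ds+O(t^3).$$

Also, $x_*$ is the point of $\gamma$ in the ball that is nearest to $\sigma(0)$. Hence, for small $r>0$ and $I=[-r,r]$, the function $\Lambda(t)=\operatorname{dist}(\sigma(t),\gamma(I))$ satisfies $\Lambda(\pm r)<\Lambda(0)=\omega$.

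For $\theta\in[0,1]$ and $t\in I$ put

$$P_\theta(t)=\Lambda(t)+d(\sigma(t),a)+3(1-2\theta)t .$$

If $a=\sigma(-2r)$, the last two terms are affine, so

$$P_\theta(0)>\tfrac12\big(P_\theta(r)+P_\theta(-r)\big).$$

This inequality does not depend on $\theta$ and persists under a small change of $a$. Fix such an $a$ off the geodesic $\sigma$ and different from $\gamma(\pm r)$.

By compactness, there is $t_1>0$ such that every minimizer of every $P_\theta$ satisfies $|t|\ge t_1$. The first two terms of $P_\theta$ together are 2-Lipschitz. Thus $P_0$ is minimal only at $-r$, and $P_1$ only at $r$.

We now approximate $P_\theta$ by switches of length $2W$, with $W\to\infty$. For $p=1$ take $R=r$. For $p>1$ take $R=R(W)\to\infty$ with $WR^{1-p}\to0$. Choose a rational $\lambda\in[5R^{1-p},6R^{1-p}]$.

For $\eta\in\{\gamma,\sigma\}$ put $\beta_\eta^\pm=R^{1-p}F_{\eta(\pm R)}$. Let $b_0=\gamma(-r)$. The first $W$ pixels have anchors $\gamma(\pm r)$, and the last $W$ have anchors $\sigma(\pm r)$. Their mixtures are, respectively,

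$$
\frac{\beta_\gamma^+}{W}+\mu_\gamma\big(F_{\gamma(r)}+F_{\gamma(-r)}\big),\qquad
\frac{3\theta\beta_\sigma^++3(1-\theta)\beta_\sigma^-}{W}+\mu_\sigma\big(F_{\sigma(r)}+F_{\sigma(-r)}\big),
$$

where $\mu_\gamma,\mu_\sigma\ge0$ bring the masses to $\lambda$.

By the path principle, the two halves may be taken constant, with values $u$ and $v$. Up to an additive constant, $G(x)$ is then the minimum over $u,v$ of

$$
\begin{aligned}
&d(\gamma(-r),u)+\beta_\gamma^+(u)+d(u,v)+3\theta\beta_\sigma^+(v)+3(1-\theta)\beta_\sigma^-(v)\\
&\qquad+d(v,x)+WX_\gamma(u)+WX_\sigma(v),
\end{aligned} \tag{5}
$$

where

$$X_\eta=\big[d(\cdot,\eta(r))+d(\cdot,\eta(-r))-2r\big]+\mu_\eta\big[F_{\eta(r)}+F_{\eta(-r)}-2r^p/p\big].$$

Both brackets are nonnegative. The first vanishes exactly on $\eta(I)$ and grows linearly at infinity. The second summand, multiplied by $W$, tends to zero uniformly on $\eta(I)$. For $p=1$ it vanishes there.

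Under the assumptions of this case, $\eta$ is minimizing on $[-R,R]$. By (4), $\beta_\eta^\pm-R/p$ is bounded below by a 1-Lipschitz function whose value at $\eta(t)$ is $\mp t$. Its own value at $\eta(t)$ tends to $\mp t$, uniformly for $t\in I$.

Take $x=a$, and let $W\to\infty$ and $\theta_W\to\theta$. Compare minimizers of (5) with pairs in $\gamma(I)\times\sigma(I)$. The preceding bounds show that the minimizers approach this compact set and that their accumulation points minimize the limit of (5) on it. In that limit, the first two terms of (5) add up to a constant. Hence $v$ can accumulate only at points $\sigma(t)$ with $t$ minimizing $P_\theta$.

Since $a$ is off $\sigma$, different points of $\sigma(I)$ are seen from $a$ in different directions. Choose compact neighborhoods $V_-$ of $\sigma([-r,-t_1])$ and $V_+$ of $\sigma([t_1,r])$ that avoid $a$ and are seen in disjoint sets of directions.

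Fix $W$ so large that, for all $\theta$, every minimizing $v$ lies in $V_-\cup V_+$, with only $V_-$ occurring for $\theta=0$ and only $V_+$ for $\theta=1$. The parameters having a minimizer in $V_-$ and those having one in $V_+$ form two nonempty closed sets that cover $[0,1]$. They therefore intersect. For $\theta$ in the intersection, the criterion gives (a).

Finally, let $o$ be any further point close to $x_*$. If there are no cut points, every pair is $R$-extendable. If $p=1$, then $R=r$, and all extensions stay in the convex ball when $\omega$ and $r$ are small. This proves (b) and the last assertion. ∎

## 4. NP-hardness outside the class of Cartan–Hadamard manifolds

### 4.1. Independent sets and real constants

Computing the independence number $\iota(\Gamma)$ of a planar graph $\Gamma$ of maximum degree three is NP-hard [6]. Orient the edges arbitrarily, and write $\deg^-(i)$ for the indegree of a vertex $i$. We use the identity

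$$
\min_{\xi\in\{0,1\}^{V(\Gamma)}}\Big(\sum_{i\to j}\xi_i\xi_j-\sum_i\xi_i\Big)=-\iota(\Gamma). \tag{6}
$$

It holds because deselecting one of two adjacent selected vertices does not increase the expression.

We also use that a planar graph with $\nu$ vertices and maximum degree four can be drawn in polynomial time in a grid of area $O(\nu^2)$, with its edges as internally disjoint grid paths [15].

Our reductions involve a bounded number of real constants. They depend on $M$ and on a bound $n$ for the number of vertices, but not on $\Gamma$. They have polynomial size and are needed to inverse polynomial accuracy, so $O(\log n)$ bits describe them. By the following argument, due to Karp and Lipton [9], we need not compute them.

**Lemma 8.** *Suppose that, for each large $n$, some string of $O(\log n)$ bits enables a fixed polynomial-time algorithm with a given oracle to compute $\iota(\Gamma)$ for all graphs as above with at most $n$ vertices. Then $\iota$ can be computed in polynomial time with that oracle alone.*

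*Proof.* With a correct string, go through the vertices and delete each one whose deletion preserves the independence number. The remaining vertices form a maximum independent set. Run this procedure, with the polynomial time bound enforced, for all strings of the given length. Keep the largest output that is an independent set. ∎

### 4.2. A network near the kink

Let $\dim M\ge2$, and fix the objects of Proposition 7. Let $\tau>0$ be small. By property (a) and the intermediate value theorem, there is $t_\tau\in(-3\tau,3\tau)$ such that $G$ has equal values at the two points $\exp_a((t_\tau\pm3\tau)e)$.

Complete $e=e_1$ to an orthonormal basis. Identify a vector $\zeta$ with $|\zeta|\le20$ with the point

$$\exp_a\big(t_\tau e_1+\tau(\zeta-4e_2)\big).$$

In this subsection, distances refer to $d_\tau=d/\tau$. In the chart, $d_\tau(\zeta,\zeta')=|\zeta-\zeta'|+O(\tau)$. In the plane of the first two coordinates put

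$$
s_0=(-3,4),\qquad s_1=(3,4),\qquad S=\{s_0,s_1\},
$$

$$
T_0=[s_0,s_1],\qquad T_1=[0,(-3,3)],\qquad T_2=[0,(3,3)].
$$

The function $G_\tau=(G-G(s_0))/\tau$ is 1-Lipschitz on $M$. Property (a) gives

$$
G_\tau=0\ \text{ on }S,\qquad G_\tau\ge\kappa\operatorname{dist}(\cdot,S)\ \text{ on }T_0. \tag{7}
$$

A *network* is a planar graph of maximum degree four with three kinds of vertices:

- *Free vertices* take arbitrary values in $M$.
- *Pins* are leaves with a prescribed value.
- *Switch leaves* are leaves that carry no value.

Each pin or switch leaf is adjacent to a free vertex. An edge from a free vertex with value $x$ to a switch leaf costs $G_\tau(x)$. Every other edge costs the $d_\tau$-distance of its ends. We write $\mathcal E$ for the total cost.

**Lemma 9.** *Let $\Gamma$ have at most $n$ vertices, and let $\tau\le n^{-4}$. One can construct in polynomial time a network with $O(n^3)$ vertices and with pins in a fixed finite subset of $\mathbb Z^2$, such that*

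$$\min\mathcal E=c_\Gamma-2\iota(\Gamma)+O(1/n).$$

*Here $c_\Gamma$ is an explicit integer combination of $1$ and the distances between the endpoints of each $T_i$. The minimum is attained up to $O(1/n)$ with all free vertices in $T_0\cup T_1\cup T_2$.*

*Proof.* We first constrain a vertex to one of the segments $T=[g,g']$ above. A *$T$-filter* is a path of $k=n^2$ free vertices, each joined to its own two pins at $g$ and $g'$. It is inserted between two other vertices. By the path principle, it acts as one vertex with unary cost $k\psi+k\,d_\tau(g,g')$, where

$$\psi=d_\tau(\cdot,g)+d_\tau(\cdot,g')-d_\tau(g,g').$$

In Euclidean space, a level set of $\psi$ is an ellipsoid with foci $g,g'$. Its points have distance from $T$ at most its minor semiaxis. Since $|T|\le6$,

$$2\operatorname{dist}(\cdot,T)\le\sqrt{12\psi+\psi^2}\le k\psi+\frac3{k-1}.$$

For $d_\tau$, the outer inequality thus holds up to $O(k\tau)$ at points within distance $6$ of $T$. At all other points of $M$, the triangle inequality gives $\psi\ge\operatorname{dist}(\cdot,T)$. On $T$ we have $\psi=O(\tau)$.

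Moving the vertex to a nearest point of $T$ increases its two edge costs by at most $2\operatorname{dist}(\cdot,T)$ in total. So the filter acts as a vertex constrained to $T$, up to the constant $k\,d_\tau(g,g')$ and an error $O(1/k+k\tau)$. We will use $O(n)$ filters, with total error $O(1/n)$, and from now on we treat them as exact constraints.

Next we constrain a vertex to $S$. An *$S$-filter* is a path of $\lceil2/\kappa\rceil$ free vertices, each joined through its own $T_0$-filter to a switch leaf. Each of these vertices has the unary cost

$$\Phi(u)=\min_{v\in T_0}\big(d_\tau(u,v)+G_\tau(v)\big).$$

By (7), $\Phi\ge\kappa\operatorname{dist}(\cdot,S)$ and $\Phi=0$ on $S$. The same argument shows that an $S$-filter acts exactly as a vertex constrained to $S$.

For each vertex $i$ of $\Gamma$, take a free vertex $x_i$. Join it through an $S$-filter to a pin at $(m_i,4)$, where $m_i=1-\deg^-(i)$. For each edge $i\to j$, insert the chain of filters

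$$x_i\ -\ S\ -\ T_1\ -\ T_2\ -\ S\ -\ x_j .$$

The result is a subdivision of $\Gamma$ with trees attached, and it has maximum degree four.

All neighbors of $x_i$ lie in $S$, so their majority value is optimal for $x_i$. Write $x_i=s_{\xi_i}$. By the triangle inequality, we may then give these neighbors the value $x_i$. The pin of $i$ costs $3+m_i-2m_i\xi_i$. Up to $O(\tau)$, the edge $i\to j$ costs $h(x_i,x_j)$, where

$$h(x,y)=\min_{u\in T_1,\ v\in T_2}\big(|x-u|+|u-v|+|v-y|\big).$$

Write $u=(-s,s)$ and $v=(t,t)$. Since $u\perp v$, we have $|u-v|=|u+v|$, and hence $h(x,y)\ge|x+y|$. The choice $u=v=0$ shows that $h\le10$ on $S\times S$. Therefore $h(s_0,s_0)=h(s_1,s_1)=10$. The choice $s=t=3$ gives $h(s_0,s_1)=8$. Finally,

$$|s_1-u|+|u-v|+|v-s_0|\ge(5-s/5)+(s+t)+(5-t/5)\ge10,$$

so $h(s_1,s_0)=10$. In summary,

$$h(s_{\xi_i},s_{\xi_j})=10-2\xi_j+2\xi_i\xi_j.$$

Apart from the constants of the filters, the energy is thus

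$$9|E(\Gamma)|+4|V(\Gamma)|+2\Big(\sum_{i\to j}\xi_i\xi_j-\sum_i\xi_i\Big).$$

Equation (6) completes the proof. ∎

### 4.3. Realization on the pixel grid

*Proof of Theorem 1(ii) for $\dim M\ge2$, and of Theorem 2.* Put

$$D=n^{14},\qquad\tau=D^{-3/2}.$$

Take the network of Lemma 9, with $\nu=O(n^3)$ vertices. We realize it by a functional of the form (2).

*Layout.* Draw the network in the grid, magnify the drawing by a large constant multiple of $D$, and add a margin of the same order. The resulting pixel paths, including the free vertices, are the *wires*. Their total length is $O(\nu^2D)$.

Around each pin place a square of side $2D+1$, at whose boundary the wire ends. We call it a *pin reservoir*.

At a switch leaf, continue the wire by a straight row of $\ell$ switch pixels, with $y_\ell$ next to the wire. The row has $2\ell+1$ other neighbors, one for each anchor. Make each of them part of its own *anchor reservoir*, a connected set of at least $D^2$ pixels. To do so, lead disjoint paths away from the row and end them in disjoint squares. Since $\ell$ is constant, these fit within distance $O(D)$ of the leaf. For $\ell=0$, use a single square as for a pin.

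All remaining pixels are *background*. Each pixel outside the switches receives a reference point and a target:

| Pixel | Reference | Target |
|---|---|---|
| wire | $a$ | $a$ |
| pin reservoir | $a$ | position of the pin |
| anchor reservoir | the anchor | the anchor |
| background | $o$ | $o$ |

Call a grid edge *active* if it runs along a wire, joins the end of a wire to its reservoir, lies within a reservoir, or meets a switch pixel. Exactly one active edge leaves each reservoir.

An inactive edge is *cancelled* if its ends have different references, and *idle* otherwise. By Proposition 7(b), the references of a cancelled edge are $R$-extendable. By the magnification, no idle edge has reference $a$.

*Mixtures.* Switch pixels receive the mixtures of the switch. For every cancelled edge, give its two ends the terms $R^{1-p}F_q$ and $R^{1-p}F_{q'}$ of Lemma 6. This uses mass at most $4R^{1-p}$ at any pixel. At each pixel outside the switches, assign the remaining mass, which is at least $R^{1-p}$, to the mixture $Q_g$ of Lemma 5, where $g$ is the target.

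All mixtures now have mass $\lambda$. They are defined over a finite set $A$ independent of $n$ and $\delta$. It consists of the data points of the switch, the endpoints of the extensions, and the sets of Lemma 5 around the reference points. In the situation of Theorem 2, all these points can be taken arbitrarily close to $x_*$.

After subtraction of a constant, $E$ is the sum of the active edge costs, the switch mixtures, and three kinds of nonnegative terms. These are the idle edge costs, the functions $Z$, and positive multiples of the wells $Q_g-Q_g(g)$.

*Lower bound.* Discard the idle edges, the functions $Z$, and the wells outside the reservoirs. Consider a reservoir with target $g$. Let $z_0$ be the pixel at its outgoing active edge, and let $\rho$ be the smallest distance from $g$ of a value in the reservoir. For large $n$, its internal edges and wells contribute at least

$$
d(y_{z_0},g)-\rho+cD^2\min(\rho,\rho^2)\ \ge\ d(y_{z_0},g)-C/D^2.
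$$

By the triangle inequality, we may therefore replace the reservoir by the fixed value $g$, losing at most $C/D^2$.

Each switch now costs at least the value of $G$ at the end of its wire. Each wire costs at least the distance between its ends. Since $G$ is 1-Lipschitz, we obtain

$$
\min E\ge c'_\Gamma+\tau\min\mathcal E-O(\nu/D^2). \tag{8}
$$

Here $c'_\Gamma$ is the subtracted constant plus $G(s_0)$ for each switch.

*Upper bound.* Take the nearly optimal configuration of Lemma 9. Give the interior of each wire the value of one of its free ends. Put reservoirs and background at their targets, and choose the switch pixels optimally.

Among the three kinds of nonnegative terms, only the wells on wires and the functions $Z$ at wires or pin reservoirs can be nonzero. There are $O(\nu^2D)$ such terms. Each is $O(\tau^2)$ by Lemmas 5 and 6. Hence

$$
\min E\le c'_\Gamma+\tau\min\mathcal E+O(\tau/n+\nu^2D\tau^2). \tag{9}
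$$

*Conclusion.* Both $\nu/(\tau D^2)$ and $\nu^2D\tau$ are $O(\nu^2D^{-1/2})=O(1/n)$. Lemma 9, (8) and (9) therefore give

$$
\frac{\min E-c'_\Gamma}{\tau}=c_\Gamma-2\iota(\Gamma)+O(1/n). \tag{10}
$$

For large $n$, an approximation of $\min E$ within $\tau/10$ determines $\iota(\Gamma)$. The grid has polynomial size, so Lemma 4 supplies this approximation from a solver for $\mathrm{TV}(A,\delta)$.

For given $n$, only boundedly many different mixtures occur. The numbers $c_\Gamma$ and $c'_\Gamma$ are integer combinations of boundedly many bounded real numbers depending only on $n$. Their coefficients are obtained by counting filters, pixels and edges. Thus $O(\log n)$ bits describe all required real constants, and Lemma 8 finishes the proof. ∎

### 4.4. The circle

The only remaining manifold is a circle. As in [5], we pass through the Potts model.

*Proof of Theorem 1(ii) for $\dim M=1$.* Let $A=\{0,1,2\}$ consist of three equally spaced points at mutual distance $\omega$, and put $\varphi_*=F_0+F_1+F_2$. At distance $t\le\omega/2$ from the nearest point of $A$,

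$$\varphi_*=\frac{t^p+(\omega-t)^p+(\omega+t)^p}{p}\ge\frac{2\omega^p}p+\frac{t^p}p .$$

Let $U_z:A\to\mathbb R$ be uniformly bounded functions, normalized to have mean zero. For a large integer $\lambda$, give pixel $z$ the weights

$$w_i=\lambda/3-p\,\omega^{1-p}U_z(i).$$

This mixture has mass $\lambda$, and on $A$ it equals $\omega U_z$ plus a constant.

Rounding a pixel to $A$ gains at least $\lambda t^p/(3p)$ in the term $\lambda\varphi_*/3$ and loses at most $Ct$ in the other terms. The net loss is $O(\lambda^{-1/p})$. With polynomially large $\lambda$, Lemma 4 therefore lets us approximate the minimum of

$$\sum_zU_z(y_z)+\#\{z\sim z':y_z\ne y_{z'}\},\qquad y_z\in A,$$

within $1/10$. Bounded unary terms suffice to forbid labels, because each pixel has at most four edges.

Draw $\Gamma$ in the grid and magnify the drawing by five. Force all pixels outside the drawing to the label $2$, and cancel their influence by unary terms. On the path of an edge $i\to j$, allow the labels $\{0,2\}$ at the first interior pixel and $\{1,2\}$ at the second. Allow $\{0,1\}$ at all other pixels of the drawing.

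If the ends have labels $\xi_i,\xi_j$, the optimal cost of the path is $1$ for $(\xi_i,\xi_j)=(0,1)$ and $2$ otherwise. It thus equals $2-\xi_j+\xi_i\xi_j$. Add the unary term $(\deg^-(i)-1)\xi_i$ at each vertex $i$. By (6), the minimum is $2|E(\Gamma)|-\iota(\Gamma)$, up to the known normalization. Only boundedly many real constants occur, so Lemma 8 applies. ∎

### 4.5. A fixed regularization parameter

*Proof of Theorem 3.* First let $\alpha$ be small. Use the layout of Section 4.3 with $\ell=0$. We replace each mixture by a single data term.

Let $g_z$ be the target of pixel $z$. Let $\zeta_z\in T_{g_z}M$ be the gradient with respect to $y_z$, at the target configuration, of the total cost of the cancelled edges. Then $|\zeta_z|\le4$. Put

$$f_z=\exp_{g_z}(\alpha\zeta_z).$$

Fix a small $r_0>0$ and write $\rho_z=d(y_z,g_z)$. Let $v_z=\exp_{g_z}^{-1}y_z$ if $\rho_z\le r_0$, and $v_z=0$ otherwise. For $\alpha\le r_0/16$,

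$$F_{f_z}(y_z)-F_{f_z}(g_z)\ge-\alpha\langle\zeta_z,v_z\rangle+\rho_z^2/4 .$$

Inside the ball of radius $r_0$, this follows from the Hessian of $F_{f_z}$ being at least $1/2$. Outside, it follows from the triangle inequality.

Similarly, the cost of a cancelled edge is at least its linearization in $(v_z,v_{z'})$ minus $C(\rho_z^2+\rho_{z'}^2)$. This follows from Taylor's formula if $\rho_z,\rho_{z'}\le r_0$, and from the Lipschitz property otherwise.

The linear terms cancel in the sum. So the data term of $J/\alpha$, together with the cancelled edges, exceeds its value at the targets by at least

$$\Big(\frac1{4\alpha}-4C\Big)\sum_z\rho_z^2\ge\sum_z\rho_z^2,$$

provided that $\alpha$ is at most some constant $\alpha_0>0$. Near the targets, the excess is also $O(\sum_z\rho_z^2)$. These two bounds replace the estimates for the wells and the functions $Z$ in the proofs of (8) and (9). Hence (10) holds for $J/\alpha$, with the corresponding constant $c'_\Gamma$.

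For arbitrary $\alpha$, choose an integer $K$ with $\alpha/K\le\alpha_0$. Construct the image for the parameter $\alpha/K$, and replace each pixel by a constant $K\times K$ block. By the remark after Lemma 4, the new minimum, for the parameter $\alpha$, is exactly $K^2$ times the old one.

For given $n$, only boundedly many data values occur, and they lie near $a$, $b_0$ and $o$. By the Lipschitz bound for the truncated data terms in Lemma 4, their normal coordinates may be rounded to $O(\log n)$ bits. The mirror tiling in that lemma allows the error $N^{1-\delta}$, and Lemma 8 completes the proof. ∎

## 5. Applications

**Positive matrices and diffusion tensor imaging.** With the affine-invariant metric, the positive definite matrices form a Cartan–Hadamard manifold. Theorem 1(i) gives a number of cycles for a prescribed error per pixel that does not depend on the size of the image.

**Phases, hues, directions and rotations.** Theorem 1(ii) applies to $S^1$, $\mathbb R^2\times S^1$, $S^2$ and $SO(3)$. Their distance functions can be evaluated efficiently, so it is also NP-hard to find an image $x$ with $J(x)\le\min J+N^{1-\delta}$.

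Unless P = NP, no efficiently computable choice of step sizes or initial values makes the algorithms of [18] reach this accuracy on all inputs in polynomial time. Likewise, no relaxation solvable in polynomial time has a gap of at most $N^{1-\delta}$ on all inputs.

Theorem 3 gives these conclusions for $\ell^2$-TV with any fixed $\alpha$ on $\mathbb R^2\times S^1$, $S^2$ and $SO(3)$. Theorem 2 gives them for $\ell^1$-TV with data in an arbitrarily small ball of $S^2$ or $SO(3)$.

**Perturbations of a flat metric.** Change the Euclidean metric of $\mathbb R^2$ smoothly on a compact set. By the Gauss–Bonnet theorem, the total curvature remains zero. Unless the new metric is flat, it has positive curvature somewhere. TV minimization then becomes NP-hard for every $p\ge1$, however small the perturbation.

## 6. Conclusion and future research

Unless P = NP, the Cartan–Hadamard manifolds are the only complete Riemannian manifolds on which the $\ell^p$-TV functional admits efficient global minimization. The hypothesis in the convergence theorems of [18] therefore marks the limit of what any efficient algorithm can guarantee for arbitrary data.

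These are worst-case results, and they do not conflict with good performance on natural images. In Theorems 1(ii) and 2, the parameter $\alpha$ grows with the image, although only like an arbitrarily small power of $N$. Some restriction is necessary, since for $p=1$ and $\alpha\le1/4$ the data themselves minimize (1). We have not determined the complexity for fixed $\alpha$ beyond Theorem 3. Huber and quadratic regularizers also remain open, because our construction relies on the triangle inequality for the edge cost.
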